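# Composing with a Denoiser on Discrete Inputs: Near-Tight Exponential Savings in Norm and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much simpler a two-layer ReLU network can be when a frozen denoiser projects its outputs onto a set of valid outputs. Xie et al. (2020) proved a lower bound on this saving for one-dimensional inputs and left discrete, high-dimensional inputs open. We determine the largest possible saving in that setting, up to polynomial factors in the dimension. For every set of $N$ inputs in $\{0,1\}^d$ and every fixed finite set of valid outputs, the largest ratio between the standard and composed norms is $\sqrt N/\gamma$, where $\gamma$ is the decoding margin. The gap also appears in learning. For a fixed denoiser, we give targets that composed training learns from polynomially many examples, while least squares needs exponentially many. This holds for every strength of weight decay, even when the same denoiser is applied at test time. Finally, we sharpen the original one-dimensional theorem and remove its loss in the output dimension.

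## 1 Introduction

We consider structured prediction with a denoiser $\Pi$ that maps any output to the nearest valid one. A standard predictor $f_{\rm std}$ has to produce the target $f^\star$ by itself. In composed fine-tuning (Xie et al., 2020), a base predictor $f_{\rm base}$ only has to satisfy $\Pi\circ f_{\rm base}=f^\star$. The ratio of their norms measures how much work the denoiser takes over.

The main theorem of Xie et al. bounds this ratio from below for two-layer ReLU networks, when the target is constant on each of $N$ intervals of the real line. It leaves three questions. First, the motivating inputs are token sequences, which are discrete and high-dimensional, and the authors explicitly defer this case. Second, there is no upper bound on the ratio. Third, a gap in norm need not be a gap in generalization, particularly if the standard predictor may use the denoiser at test time.

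In this paper, we first determine the largest ratio on every binary-encoded input space, up to polynomial factors (Section 3). On any $N$ inputs, some target has a base predictor of norm $\mathrm{poly}(d)$ but needs norm $\sqrt N/\mathrm{poly}(d)$ without the denoiser. No target needs more than $\sqrt N\,\mathrm{poly}(d)$. For sequences of $\ell$ tokens from a vocabulary of size $q$, the largest saving is therefore $q^{\ell/2}$, up to polynomial factors.

We then prove an exponential gap in sample complexity between training through the denoiser and applying it only at test time (Section 4). The two methods have the same architecture, so the gap comes from training. This gives a theoretical counterpart to an ablation of Xie et al.

Finally, we return to one-dimensional inputs (Section 5). We give a coordinate-free bound that implies the original theorem, and we find the exact leading term of the base norm when the decoding cells are bounded.

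## 2 Setup

Let $\mathcal X\subset\mathbb R^d$ be the input space and $\mathcal V\subset\mathbb R^k$ the set of valid outputs. Let $L>0$ be the smallest distance between two valid outputs. The denoiser $\Pi$ is Euclidean projection onto $\mathcal V$, with arbitrary tie-breaking. We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Networks and their norm.** We use networks of arbitrary finite width,
$$f_\theta(x)=b_0+\sum_l a_l\,[\langle w_l,x\rangle+b_l]_+,\qquad \mathrm{cost}(\theta)=\frac12\sum_l\big(|a_l|^2+|w_l|^2\big),$$
with $a_l,b_0\in\mathbb R^k$. As in Savarese et al. (2019) and Xie et al. (2020),
$$\|f\|=\inf_{f_\theta=f}\mathrm{cost}(\theta)=\inf_{f_\theta=f}\sum_l|a_l||w_l|,$$
where the second equality follows by rescaling each unit. This is a seminorm that vanishes on constants. It bounds the Lipschitz constant of $f$, and it does not increase under orthogonal projection of the output.

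**Standard and base predictors.** Let $K(v)$ be the closed Voronoi cell of $v\in\mathcal V$. For $0\le\gamma\le L/2$, let $K_\gamma(v)$ be the set of points whose closed $\gamma$-ball lies in $K(v)$. This set is convex and contains $v$. For a target $f^\star:\mathcal X\to\mathcal V$, define
$$\|f_{\rm std}\|=\inf\{\|f\|:f=f^\star\text{ on }\mathcal X\},$$
$$\|f_{\rm base}^\gamma\|=\inf\{\|f\|:f(x)\in K_\gamma(f^\star(x))\text{ for all }x\in\mathcal X\}.$$

**The margin.** At $\gamma=0$ we recover the quantity of Xie et al., since mixing in an arbitrarily small amount of a standard predictor removes all ties. That case can be degenerate. For $\mathcal V=\{0,1\}$, the networks $f$ and $\frac12+\varepsilon(f-\frac12)$ decode identically, so $\|f^0_{\rm base}\|=0$. Our high-dimensional results use a positive margin, which excludes this rescaling and makes lower bounds on the ratio stronger.

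## 3 Denoisers can reduce complexity exponentially

### 3.1 Motivating example

The one-dimensional staircase $\lfloor x\rceil$ is expensive because its rounding error oscillates. On discrete inputs, we look for a rounding error that behaves like random noise.

Take $\mathcal V=\mathbb Z$ and a network $G$ with integer values on $\mathcal X$. The base predictor $G/3$ represents $f^\star=\lfloor G/3\rceil$ with margin $1/6$. The rounding error $f^\star-G/3$ encodes $G\bmod 3$. We will take $G$ to be a signed sum of $O(d^3)$ random parities, which has polynomial norm. Its residues modulo 3 are almost independent on any $2d$ inputs. This is enough to make the rounding error as hard to fit as $N$ random labels, up to polynomial factors.

### 3.2 Analysis for arbitrary discrete input spaces

The same effect occurs for every finite valid set, including one with only two elements.

**Theorem 1.** *Let $\mathcal X\subseteq\{0,1\}^d$ have $N\ge2$ points. Let $\mathcal V\subset\mathbb R^k$ be a finite set of at least two points, with minimum distance $L$ and diameter $U$. Let $0<\gamma\le L/2$.*

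*(a) Some target satisfies*
$$\|f_{\rm base}^\gamma\|\le 8Ud^{9/2}\qquad\text{and}\qquad\|f_{\rm std}\|\ge c\,Ud^{-7/2}\sqrt N.$$

*(b) Every target satisfies $\|f_{\rm std}\|\le4Ud^{3/2}\sqrt N$.*

*(c) The largest ratio over nonconstant targets satisfies*
$$\frac{c}{d^{10}}\cdot\frac{L\sqrt N}{\gamma}\;\le\;\max_{f^\star}\frac{\|f_{\rm std}\|}{\|f_{\rm base}^\gamma\|}\;\le\;2d^2\cdot\frac{U\sqrt N}{\gamma}.$$

The proof is in Appendix A. The bounds do not depend on the output dimension, and nothing is assumed about the shape of $\mathcal X$. For example, $\mathcal X$ may consist of the one-hot encodings of all grammatical sentences of a given length. On the full cube with binary outputs, the largest ratio at margin $1/2$ is $2^{d/2\pm O(\log d)}$.

The growth of the base norm in (a) is needed. On the full cube with binary outputs and margin $1/2$, a standard norm of $2^{\Omega(d)}$ forces a base norm of $\Omega(d^{1/4})$ (Appendix A.5).

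## 4 A test-time denoiser does not replace composed training

We now draw $n$ inputs independently and uniformly from $\mathcal X$, label them by $f^\star$, and compare two learners.

**Composed training.** A *composed predictor* is a minimum-cost network with $f(x_i)\in K_{1/16}(f^\star(x_i))$ on every example.

**Standard training.** Given a budget in $[0,\infty]$, a *standard predictor* minimizes the empirical squared loss among networks whose cost is within the budget, and has the least cost among these minimizers. Varying the budget covers every strength of weight decay, as well as minimum-norm interpolation.

Both learners use the denoiser at test time, so we measure
$$\mathrm{err}(f)=\Pr_{x\sim\mathcal X}[\Pi(f(x))\ne f^\star(x)].$$

**Valid outputs.** Let $\varphi(z)=\cos(2\pi z/3)$ and define the periodic planar set
$$\mathcal V_0=\bigcup_{z\in\mathbb Z}\big\{(8z+\varphi(z),\,0),\ (8z,\,-\tfrac14),\ (8z,\,9)\big\}.$$
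A valid output is a sequence of $m=d^8$ symbols from this set, so $\mathcal V=\mathcal V_0^m$. The denoiser depends only on $d$. In particular, it cannot store the target.

**Theorem 2.** *For every $\mathcal X\subseteq\{0,1\}^d$ with $N\ge2$ points, there is a target $f^\star:\mathcal X\to\mathcal V_0^m$ such that, for each $d^{14}\le n\le N$, the following hold with probability at least $0.9$.*

*(a) Every composed predictor has $\mathrm{err}(f)\le Cd^{21}/\sqrt n$.*

*(b) Every standard predictor, for every budget, has*
$$\mathrm{err}(f)\ge1-\frac Cd-\frac{Cd^5n}{\sqrt N}.$$

*(c) If $n\le cN/d^6$, every standard predictor, for every budget, has $\mathrm{err}(f)\ge cd^{-7}$.*

The proof is in Appendix B. Composed training reaches error $\varepsilon$ with $\mathrm{poly}(d)/\varepsilon^2$ examples. Standard training remains wrong on almost every input up to $\sqrt N/\mathrm{poly}(d)$ examples, even if an oracle tunes the weight decay. It remains above an inverse-polynomial error up to $N/\mathrm{poly}(d)$ examples. This last range is optimal up to polynomial factors: $O(Nd)$ examples cover $\mathcal X$ with high probability, and interpolation is then exact.

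## 5 Distances between cells govern the one-dimensional saving

We return to the setting of Xie et al. The input space is a union of $N\ge2$ intervals of length at least $\Delta>0$, with a gap of length $\delta$ between consecutive intervals. The target equals $y_i\in\mathcal V$ on the $i$-th interval.

Call a pair $(i,i+1)$ *adjacent in coordinate $j$* if no valid output has its $j$-th coordinate strictly between $y_{i,j}$ and $y_{i+1,j}$. Let $I_j$ and $J_j$ be the sets of adjacent and non-adjacent pairs. Let $L_j$ and $U_j$ be the minimum and maximum of $|y_{i+1,j}-y_{i,j}|$. Their theorem states that
$$\frac{\|f_{\rm std}\|}{\|f^0_{\rm base}\|}=\Omega\left(\frac{N\max_jL_j}{\sum_jU_j\,(|J_j|+\delta|I_j|/\Delta)}\right).\tag{1}$$

**Theorem 3.** *Let $0\le\gamma\le L/2$ and $K_i=K_\gamma(y_i)$. All sums run over $1\le i<N$.*

*(a) The standard norm is $\|f_{\rm std}\|=\frac2\delta\sum_i|y_{i+1}-y_i|$.*

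*(b) For any points $q_i\in K_i$ and $p_{i+1}\in K_{i+1}$,*
$$\|f_{\rm base}^\gamma\|\le2\sum_i\left(\frac{|p_{i+1}-q_i|}{\delta}+\frac{|q_i-y_i|+|p_{i+1}-y_{i+1}|}{\Delta}\right).$$

*(c) If each $K_i$ lies within distance $r$ of $y_i$, as happens for a full-rank lattice $\mathcal V$, then*
$$\left|\,\|f_{\rm base}^\gamma\|-\frac2\delta\sum_i\mathrm{dist}(K_i,K_{i+1})\right|\le\frac{4r(N-1)}{\Delta}.$$

The proof is in Appendix C. To recover (1), write $y_{i+1}-y_i=\alpha_i+\beta_i$, where $\alpha_i$ keeps the adjacent coordinates and $\beta_i$ keeps the others. In each coordinate, $q_i=y_i+\alpha_i/2$ is at least as close to $y_i$ as to any valid output, so $q_i\in K(y_i)$. Likewise, $p_{i+1}=y_{i+1}-\alpha_i/2\in K(y_{i+1})$. Parts (a) and (b) give
$$\frac{\|f_{\rm std}\|}{\|f^0_{\rm base}\|}\ge\frac{\sum_i|y_{i+1}-y_i|}{\sum_i(|\beta_i|+\delta|\alpha_i|/\Delta)}.\tag{2}$$
Bounding the numerator by one coordinate and the denominator by $\ell_1$ norms gives (1). For the staircase $y_i=(i,\dots,i)$, bound (2) is larger by a factor of order $k$. Under the assumption of (c), the ratio tends to exactly $\sum_i|y_{i+1}-y_i|\big/\sum_i\mathrm{dist}(K_i,K_{i+1})$ as $\delta/\Delta\to0$.

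## 6 Related work and discussion

**Norms of shallow networks.** Savarese et al. (2019) and Ongie et al. (2020) characterize the norm in function space. Nakhleh et al. (2024) study linear splines as minimum-norm interpolants for vector outputs. Theorem 3(a) is an easy instance of this spline theory, and we include it for comparison with the base norm. Drabik et al. (2026) characterize minimum-norm univariate binary classifiers, which correspond to a two-point valid set. On the cube, Ardeshir et al. (2023) determine the order of the norm of parity. We know of no earlier analysis of the largest standard-to-base ratio for high-dimensional discrete inputs.

**Depth separation and circuit lower bounds.** Oscillating functions of a simple inner function underlie the depth separations of Eldan and Shamir (2016) and Daniely (2017). Parkinson et al. (2024) turn such separations into sample complexity bounds by observing that a small sample has a cheap interpolant. We use their observation in Theorem 2. Their lower bound concerns the squared error of a shallow network, which does not rule out correct outputs after denoising.

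Lower bounds through correlation with a single unit go back to Hajnal et al. (1993). Cheung et al. (2023) prove a related gap between exact and approximate factorization norms of matrices. Splitting $d$ bits into two groups produces a matrix of factorization norm at most $2^{d/4}$, so that route does not reach the exponent in Theorem 1.

**Pseudorandomness.** Sums of parities modulo 3 appear in the candidate pseudorandom functions of Boneh et al. (2018). We use no cryptographic assumption. Lemma 3 is a known finite uncertainty principle (cf. Donoho and Stark, 1989). Lemma 4 is a limited-independence version of the Kahane–Salem–Zygmund inequality (Kahane, 1985). Similar moment arguments are used for quantum states by Low (2009) and Brakerski and Shmueli (2019). Here the phases must also come from an integer-valued network of small norm.

**Limitations.** Like the analysis of Xie et al., ours assumes an exact projection and concerns minimizers rather than optimization. The hard targets come from a probabilistic construction, and the powers of $d$ are large and not optimized. Theorem 2 concerns squared loss and a specially designed valid set, which contains outputs that never occur as labels.

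## 7 Conclusion

On discrete inputs, a frozen denoiser can reduce the norm of a two-layer network by the square root of the size of the input space. At a fixed margin, this is the most it can do, up to polynomial factors. Training through the denoiser can also save exponentially many examples compared with attaching it afterwards. It remains open to find the exact powers of $d$, and to decide whether the near-total error in Theorem 2(b) persists up to $N/\mathrm{poly}(d)$ examples.

## A Proof of Theorem 1

Throughout Appendices A and B, $\mathbb E$ denotes the uniform average over $\mathcal X$. We write $\omega=e^{2\pi i/3}$, and $\chi_S(x)=(-1)^{\sum_{j\in S}x_j}$ for $S\subseteq[d]$.

### A.1 Networks and Fourier expansions

**Lemma 1.** *Each $\chi_S$ is represented on the cube by a network of norm at most $4|S|^{3/2}$. For any $Z\subseteq\{0,1\}^d$, every $g:Z\to\mathbb R^k$ is represented on $Z$ by a network of norm at most $4d^{3/2}\big(\sum_{x\in Z}|g(x)|^2\big)^{1/2}$.*

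*Proof.* The empty parity is constant. Otherwise, with $s=\sum_{j\in S}x_j$,
$$\chi_S(x)=1-2[s]_++4\sum_{j=1}^{|S|-1}(-1)^{j+1}[s-j]_+.$$
There are $|S|$ units, each with input weights of length $\sqrt{|S|}$. This proves the first claim.

Extend $g$ by zero to the cube and write $g=\sum_S\hat g(S)\chi_S$. By Cauchy–Schwarz and Parseval,
$$\sum_S|\hat g(S)|\le2^{d/2}\Big(\sum_S|\hat g(S)|^2\Big)^{1/2}=\Big(\sum_{x\in Z}|g(x)|^2\Big)^{1/2}.$$
The triangle inequality gives the second claim. ∎

For a scalar function $g$ on the cube, let $\|g\|_A$ be the infimum of $\sum_j|\lambda_j|$ over all countable expansions $g(x)=\sum_j\lambda_je^{i\langle\xi_j,x\rangle}$ with $\xi_j\in\mathbb R^d$. Multiplying expansions shows that $\|gg'\|_A\le\|g\|_A\|g'\|_A$.

**Lemma 2.** *For every scalar network $f$ and every $x_0\in\{0,1\}^d$,*
$$\|f\|_A\le|f(x_0)|+2\sqrt d\,\|f\|.$$

*Proof.* Consider a unit with $|w|=1$. On the cube, $\langle w,x\rangle$ lies in an interval of length $T=\sqrt d$. On this interval,
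$$p(s)=[s+b]_+-[\langle w,x_0\rangle+b]_+$$
is 1-Lipschitz and bounded by $T$. Reflect it to obtain a 1-Lipschitz function of period $2T$, with Fourier series $\sum_jp_je^{i\pi js/T}$.

We have $|p_0|\le T$, and Parseval's identity for $p'$ gives $\sum_j(\pi j/T)^2|p_j|^2\le1$. By Cauchy–Schwarz, $\sum_{j\ne0}|p_j|\le T/\sqrt3$. Hence $\|p(\langle w,\cdot\rangle)\|_A\le2\sqrt d$. Sum over the units and take the infimum over representations of $f$. ∎

### A.2 Small networks with pseudorandom residues

**Lemma 3.** *If $u:\{0,1\}^d\to\mathbb F_3$ has $s\ge1$ nonzero values, then $\tilde u(S)=\sum_xu(x)\chi_S(x)$ is nonzero in $\mathbb F_3$ for at least $2^d/s$ sets $S$.*

*Proof.* We use induction on $d$. The case $d=0$ is immediate. Split $u$ into $u_0,u_1$ according to the last coordinate. For $S\subseteq[d-1]$, the values $\tilde u(S)$ and $\tilde u(S\cup\{d\})$ are $\tilde u_0(S)\pm\tilde u_1(S)$.

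If one half is identically zero, both values are nonzero for at least $2^{d-1}/s$ sets $S$. Otherwise, one half has between $1$ and $s/2$ nonzero values, so its transform is nonzero for at least $2^d/s$ sets $S$. For each such $S$, at least one of the two values is nonzero, because 2 is invertible in $\mathbb F_3$. ∎

The next lemma constructs many networks at once. Theorem 1 needs only one of them.

**Lemma 4.** *Let $m=d^8$ and $\eta=120d/\sqrt N$. There are networks $G_1,\dots,G_m$ of norm at most $8d^{9/2}$ that take integer values in $[-5d^2,5d^2]$ on the cube and have the following property. With $\psi_j=\varphi(G_j)\in\{1,-\frac12\}$, every real function $g$ on the cube satisfies*
$$|\mathbb E\,\psi_jg|\le\eta\|g\|_A,\qquad|\mathbb E\,\psi_j\psi_{j'}g|\le\eta\|g\|_A\quad(j\ne j').\tag{3}$$

*Proof.* Let each $G_j$ be a sum of $2d^3$ terms $a\chi_S$. Here $a$ is uniform in $\{-1,0,1\}$, $S$ is a uniform subset of $[d]$, and all choices are independent. Write $\mathbf E$ for expectation over these choices.

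Lemma 1 gives the norm bound. Since $m\le20^d$, Hoeffding's inequality shows that some $|G_j(x)|$ exceeds $5d^2$ with probability at most $2\cdot40^de^{-25d/4}<1/4$.

Let $G$ be any of the $m^2$ functions $G_j$ or $G_j\pm G_{j'}$ with $j<j'$. It is a sum of at least $2d^3$ independent terms distributed as above. The average of $\omega^{az}$ over $a$ is 1 if $3\mid z$ and 0 otherwise. So for any nonzero $u:\{0,1\}^d\to\mathbb F_3$ with at most $2d$ nonzero values, Lemma 3 gives
$$0\le\mathbf E\,\omega^{\sum_xu(x)G(x)}\le\Big(1-\frac1{2d}\Big)^{2d^3}\le e^{-d^2}\le N^{-d}.\tag{4}$$

Define
$$F_G(\xi)=\sum_{x\in\mathcal X}\omega^{G(x)}e^{i\langle\xi,x\rangle}.$$
Expand $\mathbf E|F_G(\xi)|^{2d}$ over tuples $(x_1,\dots,x_{2d})\in\mathcal X^{2d}$. Each term is a number of modulus one times $\mathbf E\,\omega^{\sum_xu(x)G(x)}$, where
$$u=\sum_{j\le d}\mathbf 1_{x_j}-\sum_{j>d}\mathbf 1_{x_j}\pmod 3.$$
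By (4), the tuples with $u\ne0$ contribute at most $N^d$ in total. If $u=0$, no point occurs exactly once, so the tuple has at most $d$ distinct points. There are at most $\binom Ndd^{2d}\le(edN)^d$ such tuples when $N\ge d$, and at most $N^{2d}\le(dN)^d$ otherwise. Therefore
$$\mathbf E|F_G(\xi)|^{2d}\le(4dN)^d\qquad\text{for every }\xi.$$

The trigonometric polynomial $F_G^d$ has frequencies in $\{0,\dots,d\}^d$. Cauchy–Schwarz on its coefficients and Parseval give
$$\sup_\xi|F_G(\xi)|^{2d}\le(d+1)^d\int_{[0,2\pi]^d}|F_G(\xi)|^{2d}\frac{d\xi}{(2\pi)^d}.$$
Summing over the $m^2\le400^d$ choices of $G$, we obtain
$$\mathbf E\sum_G\sup_\xi|F_G(\xi)|^{2d}\le(3200\,d^2N)^d.$$
By Markov's inequality, the probability that some $\sup_\xi|F_G(\xi)|$ exceeds $120d\sqrt N$ is less than $1/4$.

Fix an outcome that avoids both bad events. Then $|\mathbb E\,\omega^Gg|\le\eta\|g\|_A$ for all these $G$ and all $g$. This implies (3), because
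$$\psi_j=\mathrm{Re}\,\omega^{G_j},\qquad\psi_j\psi_{j'}=\tfrac12\mathrm{Re}\big(\omega^{G_j+G_{j'}}+\omega^{G_j-G_{j'}}\big).\qquad∎$$

### A.3 Lower bound on $\|f_{\rm std}\|$

**Lemma 5.** *There is a network $H$ with $\|H\|\le8d^{9/2}$ that is integer-valued and satisfies $|2H-1|\le20d^2$ on the cube, such that every network equal to $\mathbf 1[H\ge1]$ on $\mathcal X$ has norm at least $\sqrt N/(57600\,d^{7/2})$.*

*Proof.* First suppose $\eta\le1/(240d^2)$. Take $G=G_1$, $\psi=\psi_1$ and $M=5d^2$. On the cube,
$$\psi=\varphi(-M)+\sum_{\tau=-M+1}^{M}\big(\varphi(\tau)-\varphi(\tau-1)\big)\mathbf 1[G\ge\tau].$$
Each increment has magnitude at most $3/2$. Multiplying by $\psi$, averaging, and applying (3) to the constant term gives
$$\tfrac14\le\mathbb E\psi^2\le\eta+15d^2\max_\tau\big|\mathbb E\,\psi\mathbf 1[G\ge\tau]\big|.$$
So some $\tau$ has $|\mathbb E\,\psi\mathbf 1[G\ge\tau]|\ge1/(120d^2)$.

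Set $H=G-\tau+1$, which takes values in $[-2M+1,2M]$. If $f=\mathbf 1[H\ge1]$ on $\mathcal X$, then (3) and Lemma 2, with $x_0\in\mathcal X$, give
$$\frac1{120d^2}\le\eta\big(1+2\sqrt d\,\|f\|\big).$$
Hence $\|f\|\ge1/(480d^{5/2}\eta)$, which is the claimed bound.

If $\eta>1/(240d^2)$, the claimed bound is less than $1/(2\sqrt d)$. Take $H=[x_j]_+$ for a coordinate that is not constant on $\mathcal X$. Any network equal to $x_j$ on $\mathcal X$ has Lipschitz constant at least $1/\sqrt d$. ∎

For distinct $v,v'\in\mathcal V$, define the target
$$f^\star_{v,v'}=v+\mathbf 1[H\ge1]\,(v'-v).$$
Projecting outputs onto the direction $v'-v$ and applying Lemma 5 gives
$$\|f_{\rm std}\|\ge c\,|v'-v|\,d^{-7/2}\sqrt N.\tag{5}$$
In particular, this target is nonconstant.

### A.4 Upper bound on $\|f_{\rm base}^\gamma\|$ and the ratio

*Part (a).* Choose $v,v'$ at distance $U$ and put $u=v'-v$. Every $v''\in\mathcal V$ satisfies
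$$\langle u,v''-v'\rangle=\langle u,v''-v\rangle-U^2\le0.$$
The cell $K(v')$ is defined by the inequalities $\langle p,v''-v'\rangle\le(|v''|^2-|v'|^2)/2$. It is therefore closed under adding $su$ for any $s\ge0$. It also contains the ball of radius $L/2$ around $v'$. Thus $v'+su\in K_\gamma(v')$ for all $s\ge0$. By symmetry, $v-su\in K_\gamma(v)$.

Since $H$ is integer-valued, $v+Hu$ is a base predictor for $f^\star_{v,v'}$ with margin $\gamma$. Its norm is at most $8Ud^{9/2}$. Together with (5), this proves (a).

*Part (b).* Apply Lemma 1 to $f^\star-v$ for any fixed $v\in\mathcal V$.

*Part (c), upper bound.* Suppose $f^\star(x)\ne f^\star(x')$. Distinct cells have disjoint interiors, so any base predictor has $|f(x)-f(x')|\ge2\gamma$. Since $|x-x'|\le\sqrt d$, we get $\|f^\gamma_{\rm base}\|\ge2\gamma/\sqrt d$. Combine this with (b).

*Part (c), lower bound.* Part (a) gives a ratio of at least $cd^{-8}\sqrt N$. This suffices when $\gamma>L/(40d^2)$.

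Otherwise, choose $v,v'$ at distance $L$ and set
$$f=\frac{v+v'}2+\gamma(2H-1)\frac{v'-v}{L}.$$
Since $\gamma\le\gamma|2H-1|\le L/2$, the point $f(x)$ is within $L/2-\gamma$ of $f^\star_{v,v'}(x)$. So $f$ has margin $\gamma$, and its norm is at most $16\gamma d^{9/2}$. By (5), the ratio is at least $cd^{-8}L\sqrt N/\gamma$. This completes the proof of Theorem 1. ∎

### A.5 The base norm must grow with the dimension

**Lemma 6.** *Let $\mathcal X=\{0,1\}^d$, $\mathcal V=\{0,1\}$ and $B=\|f^{1/2}_{\rm base}\|$. Then $\|f_{\rm std}\|\le4B^62^{B^4}$.*

*Proof.* Flipping coordinate $j$ changes a unit $[\langle w,x\rangle+b]_+$ by at most $|w_j|$. So for any scalar network $f$, the vector $(f(x)-f(x\oplus e_j))_{j\le d}$ has length at most $\|f\|$. A flip that changes the label changes a base predictor by at least 1. Hence the sensitivity of $f^\star$ is at most $B^2$.

Huang (2019) proved that the degree $D$ of a Boolean function is at most the square of its sensitivity, so $D\le B^4$. The multilinear polynomial of $f^\star$ has integer coefficients, so its Fourier coefficients are multiples of $2^{-D}$. Therefore
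$$\sum_S|\hat f^\star(S)|\le2^D\sum_S\hat f^\star(S)^2\le2^D.$$
Each parity that occurs has norm at most $4D^{3/2}$ by Lemma 1. ∎

## B Proof of Theorem 2

Take $G_j,\psi_j$ from Lemma 4 and let $h_j=8G_j$. The $j$-th block of the target is
$$f^\star_j=(h_j+\psi_j,\ 0)\in\mathcal V_0.$$
We have $\|h_j\|\le64d^{9/2}$ and $|f_j^\star|\le41d^2$. Write $\hat{\mathbb E}$ for the sample average.

### B.1 Generalization tools

For a scalar class $\mathcal F$ on the cube and independent uniform signs $\sigma_i$, let
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbf E_\sigma\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|.$$
We use two published results. Each holds with probability at least $0.95$, uniformly over the class.

- **Lipschitz losses** (Bartlett and Mendelson, 2002, with the vector contraction inequality of Maurer, 2016). Suppose each $\ell_x:\mathbb R^k\to[0,1]$ is $\Lambda$-Lipschitz. Every $f$ whose $k$ coordinates lie in $\mathcal F$ satisfies
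$$\mathbb E\,\ell_x(f(x))\le\hat{\mathbb E}\,\ell_x(f(x))+C\Lambda k\,\mathfrak R_n(\mathcal F)+C/\sqrt n.\tag{6}$$

- **Squared loss** (Srebro et al., 2010, Theorem 1). If all functions in $\mathcal F$ are bounded by $M$, every $f\in\mathcal F$ satisfies
$$\mathbb Ef^2\le C\big(\hat{\mathbb E}f^2+\log^3(64n)\,\mathfrak R_n(\mathcal F)^2+M^2/n\big).\tag{7}$$

We apply each result once, to a class of the form
$$\mathcal F_B=\{f:\|f\|\le B,\ |f(0)|\le B\sqrt d\}.$$
Its members are bounded by $2B\sqrt d$ on the cube, and
$$\mathfrak R_n(\mathcal F_B)\le CB\sqrt{d/n}.\tag{8}$$
To see (8), write $f=f(0)+\sum_la_l\big([\langle w_l,x\rangle+b_l]_+-[b_l]_+\big)$ with $|w_l|=1$. Truncating $b_l$ to $[-\sqrt d,\sqrt d]$ does not change the difference in parentheses on the cube. The resulting affine functions have Rademacher complexity $O(\sqrt{d/n})$. Scalar contraction and the triangle inequality give (8).

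### B.2 Upper bound for composed training

The point $(8z,4)$ is within $\sqrt{17}$ of $(8z+\varphi(z),0)$. It is at distance at least $17/4$ from every other point of $\mathcal V_0$. Since $17/4-\sqrt{17}>1/8$, it is decoded with margin $1/16$. Cells of $\mathcal V_0^m$ are products of cells of $\mathcal V_0$, so the network with blocks $(h_j,4)$ has margin $1/16$ on all of $\mathcal X$. Every composed predictor therefore has $\|f\|\le64md^{9/2}$.

The point $(8z+\varphi(z),0)$ lies in the interior of the rectangle with valid corners $(8z\pm8,-\frac14)$ and $(8z\pm8,9)$. Its cell is therefore bounded. The radius is at most an absolute constant, since $\varphi$ takes only two values. So each coordinate of $f$ is at most $Cd^2$ in magnitude at a training input. By the Lipschitz bound, each coordinate lies in $\mathcal F_B$ with $B=Cmd^{9/2}$.

Define
$$\ell_x(p)=\min\big\{1,\ 16\,\mathrm{dist}\big(p,K_{1/16}(f^\star(x))\big)\big\}.$$
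This loss is 16-Lipschitz and vanishes for $f$ on the sample. It equals 1 whenever $\Pi(p)\ne f^\star(x)$, because such a point $p$ is not in the interior of the cell. By (6) and (8),
$$\mathrm{err}(f)\le Cm^2d^5/\sqrt n=Cd^{21}/\sqrt n.$$
This proves (a).

### B.3 Lower bounds for standard training

Fix any budget and any standard predictor $f$.

**The second coordinate of each block vanishes.** These coordinates are zero in all labels. Setting their output weights and output biases to zero does not increase the loss. It strictly decreases the cost unless those weights were already zero. The coordinates are therefore constant, and optimality forces the constants to be zero. Write the blocks of $f$ as $(f_j,0)$.

**Half of the blocks have moderate size.** We can interpolate the sample by adding to $(h_j,0)_{j\le m}$ an interpolant of $(\psi_j,0)_{j\le m}$ from Lemma 1. The cost of $f$ is at most that of any interpolant. Indeed, either the interpolant exceeds the budget, or it is itself a loss minimizer within the budget. Since $n\ge md^6$,
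$$\|f\|\le64md^{9/2}+4d^{3/2}\sqrt{mn}\le68d^{3/2}\sqrt{mn}.$$
Minkowski's inequality applied to the output weights gives
$$\sum_j\|f_j\|^2\le\|f\|^2\le Cmd^3n.$$
Comparing the loss with that of the zero network gives $\sum_j\hat{\mathbb E}f_j^2\le Cmd^4$. By Markov's inequality, there is a set $J$ of at least $m/2$ indices with
$$\|f_j\|\le Cd^{3/2}\sqrt n\qquad\text{and}\qquad\hat{\mathbb E}f_j^2\le Cd^4.$$

For $j\in J$, some training input has $|f_j|\le Cd^2$. Hence $f_j\in\mathcal F_B$ with $B=Cd^{3/2}\sqrt n$. This class depends on neither $j$ nor the budget, so a single application of (7) covers all cases. Put $r_j=f_j-h_j$. Using (7), (8), $n\le2^d$ and Lemma 2, we get
$$\mathbb Er_j^2\le Cd^7,\qquad\|r_j\|_A\le Cd^2\sqrt n\qquad(j\in J).\tag{9}$$

**Correct decoding requires correlation with the residues.** Suppose $\Pi(f(x))=f^\star(x)$. Then each block $(f_j(x),0)$ is at least as close to its label as to the valid point $(h_j(x),-\frac14)$. At this input,
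$$(r_j-\psi_j)^2\le r_j^2+\tfrac1{16}.$$
Since $\psi_j^2\ge1/4$, it follows that $\psi_jr_j\ge3/32$. Thus the function
$$T=\frac1{|J|}\sum_{j\in J}\psi_jr_j$$
is at least $3/32$ at every correctly decoded input.

*Part (b).* Expand $T^2$. The diagonal terms are bounded by (9). For $j\ne j'$, (3) and (9) give
$$|\mathbb E\,\psi_j\psi_{j'}r_jr_{j'}|\le\eta\|r_j\|_A\|r_{j'}\|_A\le Cd^5n/\sqrt N.$$
Since $|J|\ge d^8/2$, Markov's inequality yields
$$1-\mathrm{err}(f)\le\Big(\frac{32}3\Big)^2\,\mathbb ET^2\le\frac Cd+\frac{Cd^5n}{\sqrt N}.$$

*Part (c).* By (3) and (9), $|\mathbb ET|\le Cd^3\sqrt{n/N}$. This is at most $1/64$ when $n\le cN/d^6$. Convexity and (9) also give $\mathbb ET^2\le Cd^7$.

Let $\varepsilon=\mathrm{err}(f)$. Split $\mathbb ET$ over correctly and incorrectly decoded inputs, and apply Cauchy–Schwarz to the second part:
$$\frac1{64}\ge\frac3{32}(1-\varepsilon)-\sqrt{\varepsilon\,\mathbb ET^2}.$$
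So either $\varepsilon>1/2$ or $\varepsilon\,\mathbb ET^2\ge1/1024$. In both cases $\varepsilon\ge cd^{-7}$.

The events (6) and (7) hold together with probability at least $0.9$, which completes the proof. ∎

## C Proof of Theorem 3

For a network $f:\mathbb R\to\mathbb R^k$, let $\mathrm{TV}(f')$ be the sum of the Euclidean lengths of its slope changes. Each unit contributes at most $|a_l||w_l|$, so $\mathrm{TV}(f')\le\|f\|$. Equality holds if $f$ is constant near $-\infty$, because we can then use one unit $[x-t]_+$ for each kink $t$.

**Upper bounds.** Put $p_1=y_1$ and $q_N=y_N$. Let $f$ run linearly from $p_i$ to $q_i$ on the $i$-th interval, and from $q_i$ to $p_{i+1}$ on the following gap. Extend it by constants at both ends. It is a base predictor because each $K_i$ is convex.

Its norm is at most twice the sum of the lengths of its slopes:
$$\|f\|\le2\sum_{i<N}\frac{|p_{i+1}-q_i|}\delta+2\sum_{i\le N}\frac{|q_i-p_i|}\Delta.$$
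The inequality $|q_i-p_i|\le|q_i-y_i|+|p_i-y_i|$ gives (b). Choosing $p_i=q_i=y_i$ produces a standard predictor and gives the upper bound in (a). Choosing $q_i,p_{i+1}$ to be closest points of $K_i,K_{i+1}$ gives the upper bound in (c).

**Lower bounds.** For any network $f$, let $u_i$ and $g_i$ be its average slopes on the $i$-th interval and the $i$-th gap. For $s\in(0,1)$, select the point at relative position $s$ in each of these $2N-1$ segments. For almost every $s$, the sum of the distances between the values of $f'$ at consecutive selected points is at most $\mathrm{TV}(f')$. Integrating over $s$ and applying Jensen's inequality gives
$$\|f\|\ge\sum_{i<N}\big(|g_i-u_i|+|u_{i+1}-g_i|\big).$$

A standard predictor has $u_i=0$ and $g_i=(y_{i+1}-y_i)/\delta$, which gives the lower bound in (a). Under the assumption of (c), a base predictor has $|u_i|\le2r/\Delta$ and $|g_i|\ge\mathrm{dist}(K_i,K_{i+1})/\delta$, which gives the lower bound in (c). ∎
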